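\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fa}{\mathfrak a}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal control of the Laplace--Beltrami operator with vanishing control cost -- error estimates without structural assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small {\bf Abstract:}
We study the variational discretization of box-constrained tracking problems on a smooth closed surface in $\R^3$, for all Tikhonov parameters $0\le\alpha\le1$. The bounds are constant, the target has a bounded Laplacian, and the meshes are quasi-uniform. Nothing is assumed about the solution, so singular arcs are allowed. Uniformly in $\alpha$, the polyhedral approximation of the surface changes the optimal state by $O(h^2)$ in $L^2$. Up to logarithmic factors, the total error of the state is $O(h^{3/2})$ for linear elements and $O(h^2)$ for quadratic elements on the same flat triangles. These bounds also hold under a zero mean constraint. An example with $\alpha=0$ and a $C^\infty$ target shows that the exponent $3/2$ cannot be improved.
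}

\section{Introduction}

Let $\Gamma\subset\R^3$ be a connected closed surface of class $C^\infty$, with surface gradient $\nabla$ and Laplace--Beltrami operator $\Delta$. This paper concerns the discretization error of the problem
\begin{equation}\label{P}
\begin{split}
&\min\ \frac12\|y-z\|^2_{L^2(\Gamma)}+\frac\alpha2\|u\|^2_{L^2(\Gamma)}\\
&\text{subject to}\quad -\Delta y+\mathbf c\,y=u,\qquad u\in U_{ad}=\{v\in L^2(\Gamma)\mid a\le v\le b\},
\end{split}
\end{equation}
when $\alpha\in[0,1]$ may be arbitrarily small or zero. Here $a<b$ are real numbers, and $\mathbf c=1$ except in Section \ref{S:zero}. The target $z\in H^2(\Gamma)$ is assumed to be as regular as the attainable states, that is,
\begin{equation}\label{target}
\|z\|_{L^2(\Gamma)}+\|\Delta z\|_{L^\infty(\Gamma)}\le M .
\end{equation}

Hinze and Vierling \cite{HV12} treat \eqref{P} by combining variational discretization \cite{Hin05} with Dziuk's linear elements on a polyhedral surface \cite{Dzi88}. For $\alpha>0$, their Theorem 2.2 bounds the error of the state by $Ch^2\alpha^{-1/2}$ and that of the control by $Ch^2\alpha^{-1}$. Their computations use values of $\alpha$ down to $1.5\cdot10^{-6}$. We ask how much of the second order convergence remains as $\alpha\to0$, and whether a loss is caused by the surface or by the finite elements.

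For $\alpha=0$ the optimal state is the projection of $z$ onto the convex set of attainable states. Discretization moves this set by $O(h^2)$. A projection depends on the set with H\"older exponent $1/2$, which gives the error bound $O(h)$. To our knowledge no higher order has been available without a hypothesis on the unknown solution. The usual hypothesis is the measure condition
\begin{equation}\label{measure}
|\{|p|\le\varepsilon\}|\le K\varepsilon^\kappa\quad\text{for all }\varepsilon>0
\end{equation}
on the adjoint state $p$, with some $0<\kappa\le1$. Its use for elliptic problems goes back to Wachsmuth and Wachsmuth \cite{WW11} and to Deckelnick and Hinze \cite{DH12}. Together with maximum norm estimates it leads, up to logarithms, to the order $1+\kappa$ for the state and $2\kappa$ for the control in $L^1$. Estimates under \eqref{measure} and under weaker growth conditions are developed by von Daniels \cite{Dan18}, Casas and Mateos \cite{CM21} and Jork \cite{Jor23}. Condition \eqref{measure} excludes singular arcs, on which $p=0$ and the target is attained.

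We prove the following under \eqref{target} alone, on quasi-uniform meshes and with constants independent of $\alpha\in[0,1]$.
\begin{enumerate}
\item A measurable perturbation of the metric of size $\delta$ in $L^\infty$ changes the optimal state by at most $C\delta$ in $L^2$ (Theorem \ref{T:geo}). For the polyhedral surface $\delta=O(h^2)$.
\item For elements of degree $k$ on the polyhedral surface (Theorem \ref{T:main}),
\[
\|y-y_h\|_{L^2}+\sqrt\alpha\,\|u-u_h\|_{L^2}\le
\begin{cases}
C|\log h|^2\,h^2(\alpha+h^2)^{-1/4},&k=1,\\
C|\log h|\,h^2,&k=2.
\end{cases}
\]
\item Both statements extend to $\mathbf c=0$ with a zero mean constraint and $a<0<b$ (Theorem \ref{T:zero}).
\item On a suitable torus with explicit meshes, the order $3/2$ for $k=1$ cannot be improved, even for $C^\infty$ targets (Theorem \ref{T:sharp}).
\end{enumerate}
Thus linear elements always approximate the state as well as \eqref{measure} with $\kappa=1/2$ would guarantee, and quadratic elements as well as $\kappa=1$ would. We make no claim about strong convergence of the controls on singular arcs when $\alpha=0$.

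The proofs rest on two facts. The control reacts to errors in $p$ only where $p$ is small. Those errors are weighted by derivatives of $p$, and the derivatives are small on average where $p$ is small.

\medskip
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Gamma)$, and $\|\cdot\|_q$ for the norm of $L^q(\Gamma)$. Let $D_1,D_2,D_3$ be the Cartesian components of $\nabla$. For a function $f$ we define the function
\[
|f|_j=\sum_{|\beta|\le j}|D^\beta f|,
\]
where $D^\beta$ runs through all products of at most $j$ of the $D_i$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\Gamma,a,b,M$ and the regularity constants of the meshes.

Two standard elliptic estimates are used. The Calder\'on--Zygmund inequality gives
\begin{equation}\label{CZ}
\|f\|_{W^{2j,q}}\lesssim\max\{q,(q-1)^{-1}\}\,\|(1-\Delta)^jf\|_q,\qquad j=1,2,\quad1<q<\infty .
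\end{equation}
Further, for $F\in H^1(\Gamma)$, a tangential field $X$ and $0<t\le1$,
\begin{equation}\label{res}
(t^{-2}-\Delta)F=f+\dv X\quad\Longrightarrow\quad\|\nabla F\|_1\lesssim t\|f\|_1+\|X\| .
\end{equation}
For $f$ this follows by integrating the heat kernel bound $\|\nabla\exp(s\Delta)f\|_1\lesssim s^{-1/2}\|f\|_1$ against $\exp(-s/t^2)$. For $X$ it is the energy estimate.

Put $A=-\Delta+\mathbf c$ and $S=A^{-1}$. Since $S$ is injective, \eqref{P} has a unique solution $u$ for every $\alpha\ge0$. With
\[
y=Su,\qquad p=S(y-z),\qquad \rho=\alpha u+p,
\]
it is characterized among the elements of $U_{ad}$ by
\begin{equation}\label{sign}
\rho\ge0\ \text{ a.e. on }\{u<b\},\qquad\rho\le0\ \text{ a.e. on }\{u>a\}.
\end{equation}
The function $A^2p=u-Az$ is bounded by \eqref{target}. Hence \eqref{CZ} yields, uniformly in $\alpha$,
\begin{equation}\label{reg}
\|p\|_{W^{4,q}}\lesssim q\quad(2\le q<\infty),\qquad\|p\|_{C^3}\lesssim1 .
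\end{equation}

\section{Estimates near the zeros of the adjoint state}\label{S:zeros}

We start with an interpolation inequality that can be localized to an arbitrary measurable set. The use of divided differences in its proof is familiar from sublevel set estimates, see \cite{CCW99}. Related inequalities for roots of smooth functions are found in \cite{GG13}.

\begin{Lemma}\label{L:interp}
For $j=1,2,3$ and every measurable $\theta:\Gamma\to[0,1]$,
\[
\int_\Gamma\theta\,|p|_j\lesssim\Big(\int_\Gamma\theta\,|p|\Big)^{1/(j+1)} .
\]
\end{Lemma}

\begin{proof}
Let first $f\in C_c^\infty(\R)$, let $\theta:\R\to[0,1]$ be integrable, and let $t>0$. We claim
\begin{equation}\label{oned}
\int_\R\theta|f^{(j)}|\le C_j\,t^{-j}\int_\R\theta|f|+2t\int_\R|f^{(j+1)}| .
\end{equation}
Divide $\R$ into consecutive intervals of mass $t$ with respect to $\theta\,dx$, and one last interval of mass at most $t$. The last interval contributes at most $t\sup|f^{(j)}|\le t\int|f^{(j+1)}|$.

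Let $I$ be one of the other intervals. Divide it into $2j+1$ consecutive parts of equal mass. In the first, third, \dots, last part choose points $x_0,\dots,x_j$ with
\[
|f(x_i)|\le\frac{2j+1}t\int_I\theta|f| .
\]
Because $\theta\le1$, these points are at least $t/(2j+1)$ apart. The divided difference $f[x_0,\dots,x_j]$ equals $f^{(j)}(\xi)/j!$ for some $\xi\in I$. Therefore
\[
\sup_I|f^{(j)}|\le C_j\,t^{-j-1}\int_I\theta|f|+\int_I|f^{(j+1)}| .
\]
Multiplying by $t$ and summing over $I$ proves \eqref{oned}.

By Fubini's theorem, \eqref{oned} holds for directional derivatives of functions in $C_c^\infty(\R^2)$. Every partial derivative of order $j$ is a linear combination of the $j$th derivatives in $j+1$ fixed, pairwise non-parallel directions. Apply this for all orders up to $j$ in charts, with a partition of unity. By density we obtain
\[
\int_\Gamma\theta|p|_j\lesssim t^{-j}\int_\Gamma\theta|p|+t\,\|p\|_{W^{j+1,1}},\qquad0<t\le1 .
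\]
Now use \eqref{reg} and $\int\theta|p|\lesssim1$, and optimize in $t$.
\end{proof}

In the next two lemmas $v$ plays the role of a control error, $e$ that of a state error, and $E$ is a number with $0<E\lesssim1$. We set
\[
\Phi(E)=\min\{E^{1/3},\ \alpha^{-1/4}E^{1/2}\},
\]
omitting the second entry if $\alpha=0$. Observe that $E^{1/2}\lesssim\Phi(E)$.

\begin{Lemma}\label{L:v}
Let $|v|\le b-a$ and $\alpha\|v\|^2+\int_\Gamma|\rho||v|\lesssim E$. Then
\[
\int_\Gamma|\nabla p||v|\lesssim E^{1/2},\qquad
\int_\Gamma|p|_2|v|\lesssim\Phi(E),\qquad
\int_\Gamma|p|_3|v|\lesssim E^{1/4}.
\]
\end{Lemma}

\begin{proof}
Let $\gamma=2\alpha\max\{|a|,|b|\}$. On $\{|p|\ge\gamma\}$ we have $|p|\le2|\rho|$. Lemma \ref{L:interp} with $\theta=\one_{\{|p|\ge\gamma\}}|v|/(b-a)$ bounds the first integral over this set by $CE^{1/2}$. Testing $\Delta p$ with the truncation of $p$ at $\pm\gamma$ gives $\int_{\{|p|<\gamma\}}|\nabla p|^2\lesssim\alpha$. So the rest of the first integral is at most $C\sqrt\alpha\,\|v\|\lesssim E^{1/2}$.

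Since $|p|\le|\rho|+\gamma$, we have
\begin{equation}\label{pv}
\int_\Gamma(|p|+\alpha)v^2\lesssim E .
\end{equation}
For $j=2,3$, Lemma \ref{L:interp} with $\theta=\one_{\{|v|>s\}}$ therefore yields
\[
\int_\Gamma|p|_j|v|=\int_0^{b-a}\!\int_{\{|v|>s\}}|p|_j\;ds
\lesssim\int_0^{b-a}(E/s^2)^{1/(j+1)}\,ds\lesssim E^{1/(j+1)} .
\]

It remains to prove the bound $\alpha^{-1/4}E^{1/2}$ for $j=2$ and $\alpha>0$. For $F=\{|p|\le s,\ |p|_2>\lambda\}$, Lemma \ref{L:interp} gives $\lambda|F|\lesssim(s|F|)^{1/3}$, that is, $|F|\lesssim s^{1/2}\lambda^{-3/2}$. Integration against $2\lambda\,d\lambda$ over the bounded range of $|p|_2$ shows $\int_{\{|p|\le s\}}|p|_2^2\lesssim s^{1/2}$. Hence
\[
\int_\Gamma\frac{|p|_2^2}{|p|+\alpha}
=\int_0^\infty\frac1{(s+\alpha)^2}\int_{\{|p|\le s\}}|p|_2^2\;ds\lesssim\alpha^{-1/2}.
\]
The claim follows from \eqref{pv} and the Cauchy--Schwarz inequality.
\end{proof}

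We now pass from $v$ to the derivatives of the corresponding state.

\begin{Lemma}\label{L:e}
Let $v$ be as in Lemma \ref{L:v}. Suppose that $e\in H^2(\Gamma)$ satisfies $-\Delta e=v+r$ with $\|e\|^2+\|r\|^2\lesssim E$. Then
\begin{align}
\|\nabla e\|+\big\|\,|\nabla p|\,|e|_2\big\|&\lesssim E^{1/4},\label{e1}\\
\int_\Gamma|\nabla p||\nabla e|&\lesssim E^{1/2},\label{e2}\\
\int_\Gamma|p|_2|e|_2&\lesssim\log(3+1/E)\,\Phi(E).\label{e3}
\end{align}
\end{Lemma}

\begin{proof}
Elliptic regularity and the identity $\|\nabla e\|^2=-(e,\Delta e)$ give
\begin{equation}\label{eH2}
\|e\|_\infty+\|e\|_{H^2}\lesssim\min\{1,(E/\alpha)^{1/2}\},\qquad
\|\nabla e\|\lesssim\min\{E^{1/4},\alpha^{-1/4}E^{1/2}\}.
\end{equation}

\emph{First derivatives of $p$.} Let $g=D_ip$, which is bounded in $C^2$. Then $|g||e|_2\lesssim|ge|_2+|e|_1$ and
\[
\|ge\|_{H^2}\lesssim\|(1-\Delta)(ge)\|\lesssim\|gv\|+\|r\|+\|e\|_{H^1}.
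\]
Lemma \ref{L:v} gives $\|gv\|^2\lesssim\|gv\|_1\lesssim E^{1/2}$, and \eqref{e1} follows. Next we write
\[
(1-\Delta)(ge)=g(v+r+e)+e\Delta g-2\dv(e\nabla g).
\]
By \eqref{res} with $t=1$ we get $\|\nabla(ge)\|_1\lesssim E^{1/2}$. Since $g\nabla e=\nabla(ge)-e\nabla g$, this proves \eqref{e2}.

\emph{Third derivatives of $p$.} We show
\begin{equation}\label{third}
\int_\Gamma|p|_3|\nabla e|\lesssim\Phi(E).
\end{equation}
The bound $\alpha^{-1/4}E^{1/2}$ follows from \eqref{eH2}. For the other one let $g=D^\beta p$ with $|\beta|\le3$, so that $\|g\|_{W^{1,6}}\lesssim1$. We have
\[
(t^{-2}-\Delta)(ge)=t^{-2}ge+g(v+r)-\nabla g\cdot\nabla e-\dv(e\nabla g).
\]
By Lemma \ref{L:v} and \eqref{eH2}, $\|g(v+r)\|_1+\|\nabla g\cdot\nabla e\|_1\lesssim E^{1/4}$. Moreover
\[
\|e\nabla g\|\lesssim\|e\|_3\le\|e\|^{2/3}\|e\|_\infty^{1/3}\lesssim E^{1/3}.
\]
Thus \eqref{res} gives $\|g\nabla e\|_1\lesssim t^{-1}E^{1/2}+tE^{1/4}+E^{1/3}$. With $t=\min\{1,E^{1/8}\}$ the right side is at most $C(E^{3/8}+E^{1/3})\lesssim E^{1/3}$.

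\emph{Second derivatives of $p$.} Let $g=D^\beta p$ with $|\beta|\le2$, and put $f=(1-\Delta)(ge)$. By the product rule,
\[
|g||e|_2\lesssim|ge|_2+|p|_3|\nabla e|+|p|_4|e|,\qquad
|f|\lesssim|p|_2|v|+|r|+|p|_3|\nabla e|+|p|_4|e| .
\]
Since $\int|p|_4|e|\lesssim E^{1/2}$, Lemma \ref{L:v} and \eqref{third} give $\|f\|_1\lesssim\Phi(E)$. Also $\|f\|\lesssim1$. Choose $s=1/\log(3+1/E)$ and $1/q=1-s/2$. Then $E^{-s}\le3$, and \eqref{CZ} and H\"older's inequality yield
\[
\|ge\|_{W^{2,1}}\lesssim s^{-1}\|f\|_q\le s^{-1}E^{-s}\|f\|_1^{1-s}(E\|f\|)^{s}\lesssim s^{-1}\Phi(E).
\]
This proves \eqref{e3}.
\end{proof}

\section{Discretization}\label{S:disc}

Let $\Gamma^h$ be a shape regular, quasi-uniform family of triangulated polyhedral surfaces with vertices on $\Gamma$ and mesh size $h$. We assume that $h$ is small and that the closest point projection $\Gamma^h\to\Gamma$ is bijective. Functions and triangles on $\Gamma^h$ are identified with their lifts to $\Gamma$. For $k\in\{1,2\}$ let $V_h^k$ be the space of continuous functions that are polynomials of degree at most $k$ on each flat triangle. The Lagrange interpolant $I_h$ satisfies, on each triangle $T$,
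\begin{equation}\label{Ih}
\|f-I_hf\|_{L^q(T)}+h\|\nabla(f-I_hf)\|_{L^q(T)}\lesssim h^j\|f\|_{W^{j,q}(T)}
\end{equation}
for $2\le j\le k+1$ and $1\le q\le\infty$.

After lifting, the $L^2$ product and the bilinear form of the state equation on $\Gamma^h$ read
\[
(f,g)_\sim=\int_\Gamma\mu fg,\qquad
\tilde\fa(f,g)=\int_\Gamma B\nabla f\cdot\nabla g+\mathbf c\,(f,g)_\sim .
\]
Here $\mu$ is a function, $B$ is a symmetric tangential tensor field, and
\begin{equation}\label{delta}
\|\mu-1\|_\infty+\|B-I\|_\infty\le\delta\le\tfrac12
\end{equation}
holds with $\delta=Ch^2$, see \cite{Dzi88,Dem09}. We write $\fa$ for the form with $\mu=1$ and $B=I$. Two situations are treated together.
\begin{itemize}
\item[(G)] $W=H^1(\Gamma)$, and $\mu,B$ are arbitrary measurable coefficients with \eqref{delta}.
\item[(F)] $W=V_h^k$, the coefficients are those of $\Gamma^h$, and $\delta=Ch^2$.
\end{itemize}
Define $\tilde Sf\in W$ by $\tilde\fa(\tilde Sf,\varphi)=(f,\varphi)_\sim$ for all $\varphi\in W$, and consider
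\begin{equation}\label{Ph}
\min_{\tilde u\in U_{ad}}\ \frac12\|\tilde S\tilde u-z\|_\sim^2+\frac\alpha2\|\tilde u\|_\sim^2 .
\end{equation}
In case (F) with $k=1$ this is the scheme of \cite{HV12}. Problem \eqref{Ph} has a solution $\tilde u$, and $\tilde y=\tilde S\tilde u$ is unique. For $\alpha=0$ the control need not be unique, and $\tilde u$ denotes any solution. In case (F) we also write $S_h,u_h,y_h$. The error is measured by
\begin{equation}\label{err}
\err^2=\|y-\tilde y\|^2+\alpha\|u-\tilde u\|^2+\int_\Gamma|\alpha u+p|\,|u-\tilde u| .
\end{equation}

Let $R:H^1(\Gamma)\to W$ be the Ritz projection on the exact surface,
\[
(\nabla(f-Rf),\nabla\varphi)=0\quad\forall\varphi\in W,\qquad\int_\Gamma(f-Rf)=0 .
\]
In case (G) it is the identity. In case (F), $\|f-Rf\|+h\|\nabla(f-Rf)\|\lesssim h^2\|f\|_{H^2}$. For $\varphi\in W$ we have
\[
\tilde\fa(\tilde Sf-RSf,\varphi)=(f,\varphi)_\sim-(f,\varphi)+\mathbf c\,(Sf-RSf,\varphi)+(\fa-\tilde\fa)(RSf,\varphi).
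\]
In both cases this implies
\begin{equation}\label{Sh}
\|\tilde Sf-RSf\|_{H^1}+\|\tilde Sf-Sf\|\lesssim\delta\|f\| .
\end{equation}

The following lemma separates the geometry from the finite element error.

\begin{Lemma}\label{L:basic}
Let $v=\tilde u-u$, $e=Sv$ and
\begin{equation}\label{E}
E=\|e\|^2+\alpha\|v\|^2+\int_\Gamma|\rho||v|+\delta^2 .
\end{equation}
Then $\err^2\lesssim E\lesssim|(p-Rp,v)|+\delta^2$.
\end{Lemma}

\begin{proof}
The first inequality follows from \eqref{Sh}. Note that $E\lesssim1$, and that Lemmas \ref{L:v} and \ref{L:e} apply with $r=-e$.

Put $\tilde e=\tilde Sv$. The optimality of $\tilde u$ gives $\alpha(\tilde u,v)_\sim+(\tilde y-z,\tilde e)_\sim\le0$. We rearrange this as
\begin{equation}\label{VI}
\alpha\|v\|_\sim^2+(\rho,v)_\sim+\|\tilde e\|_\sim^2\le(p,v)_\sim-(\tilde Su-z,\tilde e)_\sim .
\end{equation}
By \eqref{sign} we have $\rho v=|\rho||v|$. Further, $(Rp,v)_\sim=\tilde\fa(Rp,\tilde e)$ and $\fa(p,\tilde e)=(y-z,\tilde e)$. So the right side of \eqref{VI} equals
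\[
(p-Rp,v)_\sim+(\tilde\fa-\fa)(Rp,\tilde e)+\mathbf c\,(Rp-p,\tilde e)+(y-z,\tilde e)-(\tilde Su-z,\tilde e)_\sim .
\]
With \eqref{delta}, \eqref{Sh} and $\|p-Rp\|\lesssim\delta$ we obtain
\[
E\lesssim|(p-Rp,v)|+\delta E^{1/2}+\delta\int_\Gamma|\nabla Rp||\nabla Re| .
\]
By Young's inequality it suffices to prove
\begin{equation}\label{geo}
\int_\Gamma|\nabla Rp||\nabla Re|\lesssim E^{1/2}.
\end{equation}
In case (G) this is \eqref{e2}.

In case (F) we use a weighted energy estimate in the manner of Nitsche and Schatz \cite{NS74}. Let $\omega=|\nabla p|$, which is Lipschitz continuous. Put $d=e-Re$, $\eta=e-I_he$ and $\psi=d-\eta\in V_h^k$. Then $\|\psi\|+h\|\nabla d\|\lesssim h^2$. Galerkin orthogonality gives
\[
\|\omega\nabla d\|^2=(\omega\nabla d,\ \omega\nabla\eta-2\psi\nabla\omega)
+\big(\nabla d,\nabla(\omega^2\psi-I_h(\omega^2\psi))\big).
\]
On a triangle $T$, the function $\omega^2\psi-I_h(\omega^2\psi)$ does not change if a constant is subtracted from $\omega^2$. The Lipschitz constant of $\omega^2$ on $T$ is at most $C(\min_T\omega+h)$. Inverse estimates therefore give
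\[
\|\nabla(\omega^2\psi-I_h(\omega^2\psi))\|_{L^2(T)}\lesssim(\min\nolimits_T\omega+h)\|\psi\|_{L^2(T)} .
\]
It follows that $\|\omega\nabla d\|^2\lesssim\|\omega\nabla d\|(\|\omega\nabla\eta\|+h^2)+h^4$. By \eqref{Ih} and \eqref{e1},
\[
\|\omega\nabla d\|\lesssim h\big\|\omega|e|_2\big\|+h^2\lesssim hE^{1/4}+h^2 .
\]
Consequently
\begin{align*}
\int_\Gamma|\nabla Rp||\nabla Re|&\lesssim\int_\Gamma|\nabla p||\nabla e|+\|\omega\nabla d\|+\|\nabla(p-Rp)\|\,\|\nabla e\|\\
&\lesssim E^{1/2}+hE^{1/4}+h^2 .
\end{align*}
Since $h^4\lesssim E$, this is \eqref{geo}.
\end{proof}

\begin{Theorem}[Perturbation of the surface]\label{T:geo}
Assume \eqref{target}. In case (G), $\err\le C\delta$ for all $\alpha\in[0,1]$, where $C$ depends only on $\Gamma,a,b,M$.
\end{Theorem}

\begin{proof}
Apply Lemma \ref{L:basic} with $Rp=p$.
\end{proof}

For the remaining term $(p-Rp,v)$ we need the localized pointwise estimates of Schatz \cite{Sch98}, which Demlow proved on closed surfaces. Put $\ell=|\log h|$ and $\sigma_x(x')=h/(h+\dist(x,x'))$.

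\begin{Lemma}\label{L:Demlow}
In case (F), for $f\in W^{1,\infty}(\Gamma)$ and almost every $x\in\Gamma$,
\begin{align*}
|\nabla(f-Rf)(x)|&\lesssim\ell\,\big(\|\sigma_x\nabla(f-I_hf)\|_\infty+\|\sigma_x(f-I_hf)\|_\infty\big)&&\text{if }k=1,\\
|(f-Rf)(x)|&\lesssim\ell\,\big(h\|\sigma_x\nabla(f-I_hf)\|_\infty+\|\sigma_x(f-I_hf)\|_\infty\big)&&\text{if }k=2 .
\end{align*}
\end{Lemma}

\begin{proof}
This is \cite[Theorem 3.2]{Dem09} with weight exponent one. The perturbation functional appearing there vanishes, because $R$ is defined on the exact surface.
\end{proof}

\begin{Theorem}[Uniform order of convergence]\label{T:main}
Assume \eqref{target}. In case (F), for all $\alpha\in[0,1]$ and $0<h\le h_0$,
\begin{align}
\err&\le C\,\frac{|\log h|^2\,h^2}{(\alpha+h^2)^{1/4}}\le C|\log h|^2h^{3/2}&&\text{if }k=1,\label{P1}\\
\err&\le C\,|\log h|\,h^2&&\text{if }k=2.\label{P2}
\end{align}
The constants $C$ and $h_0$ depend only on $\Gamma,a,b,M$ and the regularity constants of the meshes.
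\end{Theorem}

\begin{proof}
We use $v,e,r,E$ from Lemma \ref{L:basic} and its proof. Since $h^4\lesssim E$, we have $\log(3+1/E)\lesssim\ell$.

Let $k=1$. The function $|p|_2$ is Lipschitz continuous. Thus $\sigma_x(x')\max_T|p|_2\lesssim|p|_2(x)+h$ whenever $x'\in T$. Lemma \ref{L:Demlow} and \eqref{Ih} give the pointwise bound
\[
|\nabla(p-Rp)|\lesssim\ell h\,(|p|_2+h).
\]
From $v=-\Delta e-r$ and Galerkin orthogonality we get
\[
(p-Rp,v)=\big(\nabla(p-Rp),\nabla(e-I_he)\big)-(p-Rp,r).
\]
Apply \eqref{Ih} with $q=1$ on each triangle, and then Lemma \ref{L:basic} and \eqref{e3}. This yields
\[
E\lesssim\ell h^2\int_\Gamma|p|_2|e|_2+\ell h^3\|e\|_{H^2}+h^2E^{1/2}
\lesssim\ell^2h^2\Phi(E)+\ell h^3\|e\|_{H^2}.
\]
For every $\alpha$ we conclude $E\lesssim\ell^2h^2E^{1/3}+\ell h^3$, and so $E\lesssim\ell^3h^3$. If $\alpha\ge h^2$, then $h\|e\|_{H^2}\lesssim E^{1/2}$ by \eqref{eH2}, and we conclude $E\lesssim\ell^2h^2\alpha^{-1/4}E^{1/2}$. The two bounds together prove \eqref{P1}.

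Let $k=2$. Morrey's inequality and \eqref{reg} with $q=\ell$ show
\[
\big|\,|p|_3(x)-|p|_3(x')\big|\lesssim\ell\,\dist(x,x')^{1-2/\ell}\lesssim\ell\,(h+\dist(x,x')).
\]
Lemma \ref{L:Demlow} and \eqref{Ih} now give $|p-Rp|\lesssim\ell h^3(|p|_3+\ell h)$ pointwise. By Lemmas \ref{L:basic} and \ref{L:v},
\[
E\lesssim\ell h^3E^{1/4}+\ell^2h^4 .
\]
Hence $E\lesssim\ell^2h^4$, which proves \eqref{P2}.
\end{proof}

For $\alpha>0$, up to logarithms, the bound $h^2\alpha^{-1}$ for the control is thus replaced by $h^2\alpha^{-3/4}$ if $k=1$ and by $h^2\alpha^{-1/2}$ if $k=2$. The last term of \eqref{err} also gives information on bang-bang controls.

\begin{Corollary}
In Theorem \ref{T:main} let $\alpha=0$, and assume in addition \eqref{measure}. Then, with $C$ depending also on $K$ and $\kappa$,
\[
\|u-u_h\|_1\le C\big(|\log h|^4h^{k+2}\big)^{\kappa/(1+\kappa)},\qquad k=1,2 .
\]
\end{Corollary}

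\begin{proof}
We have $\|u-u_h\|_1\le\varepsilon^{-1}\err^2+(b-a)K\varepsilon^\kappa$. Optimize in $\varepsilon$.
\end{proof}

For linear elements the order $3\kappa/(1+\kappa)$ exceeds $2\kappa$ whenever $\kappa<1/2$.

\section{The case $\mathbf c=0$}\label{S:zero}

As in \cite[Section 4]{HV12}, let $\mathbf c=0$, $a<0<b$ and $\int_\Gamma z=0$. We add the constraint $\int_\Gamma u=0$ to \eqref{P} and the constraint $\int_\Gamma\mu\tilde u=0$ to \eqref{Ph}. The operator $S$ now subtracts the mean of its argument and returns the solution with mean zero. The operator $\tilde S$ does the same with respect to the weight $\mu$.

The multiplier rule provides $m\in\R$ such that \eqref{sign} holds with
\[
p=S(y-z)+m,\qquad\rho=\alpha u+p .
\]
Since $u$ is neither identically $a$ nor identically $b$, the continuous function $p$ takes a value in $[-\alpha b,-\alpha a]$. Hence $|m|\lesssim1$. Therefore \eqref{reg} and all of Section \ref{S:zeros} remain valid. So does \eqref{Sh}, by Poincar\'e's inequality and because the two means of a function $f$ differ by $O(\delta\|f\|)$.

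The new difficulty is that $u$ need not be admissible for \eqref{Ph}. The estimate for this effect in \cite[Lemma 4.1]{HV12} contains the reciprocal of the area of the inactive set, and that area may tend to zero with $\alpha$. We use the following correction instead.

\begin{Lemma}\label{L:mass}
There is $\delta_0>0$, depending only on $\Gamma,a,b,M$, such that for $\delta\le\delta_0$ one can find $w$ with $a\le u+w\le b$, $\int_\Gamma\mu(u+w)=0$ and
\[
\|w\|_1^2+\alpha\|w\|^2+\int_\Gamma|\rho||w|\lesssim\delta^2 .
\]
\end{Lemma}

\begin{proof}
The number $\nu=\int\mu u$ satisfies $|\nu|\lesssim\delta$. By symmetry we may assume $\nu>0$. For $0<t\le1$ put $F=\{u>a/2,\ |\rho|<t\}$. We claim that
\begin{equation}\label{F}
|F|\gtrsim\alpha+t .
\end{equation}
By \eqref{sign}, the complement of $F$ consists, up to a null set, of
\[
F_+=\{u\le a/2\}\subset\{p\ge-\alpha a/2\}\qquad\text{and}\qquad F_-=\{u=b,\ p\le-\alpha b-t\}.
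\]
If $|F|$ exceeds a small fixed constant, \eqref{F} is clear. Otherwise $\int u=0$ forces $|F_+|\gtrsim1$ and $|F_-|\gtrsim1$. Let $\zeta$ be the truncation of $p$ to $[-\alpha b-t,-\alpha a/2]$, and let $\bar\zeta$ be its mean. Then $\zeta$ takes the two endpoint values on $F_-$ and $F_+$, and $\nabla\zeta=0$ almost everywhere outside $F$. Poincar\'e's inequality gives
\[
\alpha+t\lesssim\|\zeta-\bar\zeta\|_1\lesssim\|\nabla\zeta\|_1\lesssim|F|,
\]
which is \eqref{F}.

Set $w=-\nu\one_F/\int_F\mu$. Then $\|w\|_1\lesssim\delta$ and $\|w\|_\infty\lesssim\delta/(\alpha+t)$. Take for $t$ a fixed multiple of $\delta$, so large that $\|w\|_\infty\le|a|/2$. Then $u+w$ is admissible. Finally $\int|\rho||w|\le t\|w\|_1\lesssim\delta^2$ and $\alpha\|w\|^2\le\alpha\|w\|_\infty\|w\|_1\lesssim\delta^2$.
\end{proof}

\begin{Theorem}\label{T:zero}
In the setting of this section, and under \eqref{target}, the conclusions of Theorems \ref{T:geo} and \ref{T:main} hold.
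\end{Theorem}

\begin{proof}
Since $\err\lesssim1$, we may assume $\delta\le\delta_0$. With $w$ from Lemma \ref{L:mass} put
\[
u'=u+w,\qquad v=\tilde u-u',\qquad e=Sv,\qquad\tilde e=\tilde Sv,
\]
and define $E$ by \eqref{E}. We have $(v,1)_\sim=0$. Hence $-\Delta e=v+r$ with a constant $r=O(\delta)$, and Lemmas \ref{L:v} and \ref{L:e} apply.

The operator $S$ maps $L^2$ to $L^\infty$, and by duality $L^1$ to $L^2$. So \eqref{Sh} gives $\|\tilde Su'-y\|\lesssim\delta$. Together with Lemma \ref{L:mass} this shows $\err^2\lesssim E$. Testing the optimality condition of \eqref{Ph} with $u'$ gives, in place of \eqref{VI},
\[
\alpha\|v\|_\sim^2+(\rho,v)_\sim+\alpha(w,v)_\sim+\|\tilde e\|_\sim^2\le(p,v)_\sim-(\tilde Su'-z,\tilde e)_\sim .
\]
By \eqref{sign}, $\rho v=|\rho||v+w|-\rho w\ge|\rho||v|-2|\rho||w|$. By Lemma \ref{L:mass}, the terms containing $w$ contribute $O(\delta E^{1/2})$. The identity $(Rp,v)_\sim=\tilde\fa(Rp,\tilde e)$ still holds, because $(v,1)_\sim=0$. The rest of the proof of Lemma \ref{L:basic} is unchanged and gives $E\lesssim|(p-Rp,v)|+\delta^2$. The proofs of Theorems \ref{T:geo} and \ref{T:main} now apply as they stand.
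\end{proof}

\section{An example}

We return to $\mathbf c=1$, take $k=1$ and any $a<b$, and show that \eqref{P1} has the correct order. The optimal control will equal $b$ on a band of width comparable to $h$. The rows of the mesh cross this band at a small angle, once in every length of order $h^{1/3}$.

Let $\Gamma$ be a smooth torus of revolution, parametrized by $X(\phi,\xi)$. Here $\phi$ is the angle of rotation and $\xi\in\R/L\Z$ is arc length on the profile curve. We choose a profile with a straight segment, so that
\[
X(\phi,\xi)=(\cos\phi,\sin\phi,\xi)\qquad\text{for }|\xi|\le2 .
\]
For large integers $n$ let $\tau=L/n^3$. The mesh has the vertices
\[
x_{i,j}=X\big(2\pi i/n^3,\ \tau(j+i/n^2)\big),\qquad i,j\in\Z,
\]
and the triangles $[x_{i,j},x_{i+1,j},x_{i,j+1}]$ and $[x_{i+1,j},x_{i,j+1},x_{i+1,j+1}]$. These meshes satisfy the assumptions of Section \ref{S:disc}, and $h$ is comparable to $\tau$. Over the cylinder, $\Gamma^h$ is a prism that unrolls to a uniform plane triangulation, and the lift preserves $\xi$.

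A function $p=p(\xi)\in W^{4,\infty}(\R)$ with support in $[-1,1]$ can be regarded as a function on $\Gamma$. We associate with it
\begin{equation}\label{data}
u=a+(b-a)\one_{\{p<0\}},\qquad z=Su-Ap .
\end{equation}
By \eqref{sign}, $u$ solves \eqref{P} for $\alpha=0$ and this target, and $p$ is its adjoint state.

To make $z$ smooth, the jumps of $A^2p$ must cancel those of $u$. The function $N(\xi)=\frac14(1+|\xi|)\exp(-|\xi|)$ is a fundamental solution of $(1-\partial_\xi^2)^2$ and lies in $W^{3,\infty}(\R)$. So $Q_\varepsilon=(b-a)N*\one_{(-\varepsilon,\varepsilon)}$ is even and $\|Q_\varepsilon\|_{C^3}\lesssim\varepsilon$. In particular $|Q_\varepsilon'(\xi)|\lesssim\varepsilon|\xi|$. For $\lambda>0$ this gives
\begin{equation}\label{profile}
P_{\lambda,\varepsilon}(\xi):=\lambda(\xi^2-\varepsilon^2)+Q_\varepsilon(\xi)-Q_\varepsilon(\varepsilon)=(\lambda+O(\varepsilon))(\xi^2-\varepsilon^2).
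\end{equation}

\begin{Lemma}\label{L:lower}
For all $K,\lambda,r_0>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\alpha=0$, and let $z$ be given by \eqref{data}. Suppose that $\|p\|_{W^{4,\infty}}\le K$ and that, for some $\xi_0$,
\[
p(\xi)=P_{\lambda,\tau/40}(\xi-\xi_0)\qquad\text{for }|\xi-\xi_0|\le r_0 .
\]
Then $\|y-y_h\|\ge c\,h^{3/2}$.
\end{Lemma}

\begin{proof}
Otherwise there is a sequence of such problems with $n\to\infty$ and
\[
\eta:=\|y-y_h\|+h^2=o(n^{-9/2}).
\]
Constants in this proof may depend on $K,\lambda,r_0$. Let $p_h=S_h(y_h-z)$. Discrete optimality gives $u_h=a$ where $p_h>0$ and $u_h=b$ where $p_h<0$. By \eqref{Sh}, $e=S(u_h-u)$ satisfies $\|e\|\lesssim\eta$.

\emph{Step 1: the discrete adjoint.} We use the classical cancellation on uniform meshes. Let $\varphi_x$ be the nodal basis function at a vertex $x$ of the unrolled prism. The functional $f\mapsto\int\nabla(f-I_hf)\cdot\nabla\varphi_x$ vanishes on polynomials of degree at most two, because then $f-I_hf$ is periodic and the basis functions sum to one. It vanishes on homogeneous cubics centred at $x$, because the mesh is symmetric about $x$. Taylor's formula therefore gives $|\tilde\fa(p-I_hp,\varphi_x)|\lesssim h^4$. Hence $|\tilde\fa(p-I_hp,\varphi)|\lesssim h^2\|\varphi\|$ for all $\varphi\in V_h^1$.

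Since $p$ depends only on $\xi$, we have $\tilde\fa(p,\varphi)=(Ap,\varphi)_\sim=(y-z,\varphi)_\sim$. Thus
\[
\tilde\fa(p_h-I_hp,\varphi)=(y_h-y,\varphi)_\sim+\tilde\fa(p-I_hp,\varphi),
\]
and so $p_h-I_hp=S_hf$ for some $f$ with $\|f\|\lesssim\eta$. Put $\psi=Sf$. By \eqref{Sh}, \eqref{Ih} and an inverse estimate,
\begin{equation}\label{ph}
\|p_h-I_h(p+\psi)\|_\infty\lesssim h\eta=o(\tau^2),\qquad\|\psi\|_{H^2}\lesssim\eta .
\end{equation}

\emph{Step 2: localization.} There are $n$ equidistant angles $\phi_*$ with $\xi_0/\tau-n\phi_*/(2\pi)\in\Z$. For each of them introduce
\[
s=\frac{n(\phi-\phi_*)}{2\pi},\qquad\zeta=\frac{\xi-\xi_0}\tau,\qquad
D=\{|s|\le1,\ |\xi-\xi_0|\le1/n\}.
\]
The vertices lie on the lines $\zeta-s\in\Z$. Almost every point belongs to at most two of the $n$ rectangles $D$. Therefore one of them satisfies
\begin{equation}\label{block}
\|\psi\|_{H^2(D)}+\|e\|_{L^2(D)}\lesssim\eta\,n^{-1/2}=o(n^{-5}).
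\end{equation}
On this rectangle there is an affine function $\psi_0$ of $(\phi,\xi)$ with
\[
\|\psi-\psi_0\|_{L^\infty(D)}\lesssim n^{-1}\|\psi\|_{H^2(D)}=o(\tau^2).
\]
Moreover $|\nabla\psi_0|\lesssim n\|\psi_0\|_{L^\infty(D)}\lesssim n\eta=o(\tau)$.

On each triangle, $s$ varies by $n^{-2}$, and $\zeta-s$ takes two consecutive integer values at the vertices. It follows that $I_h(\zeta^2)=\Pi+O(n^{-2})$, where
\[
\Pi(s,\zeta)=\zeta^2+\{\zeta-s\}\big(1-\{\zeta-s\}\big)
\]
and $\{\cdot\}$ is the fractional part. For fixed $s$, $\Pi$ is the piecewise linear interpolant of $\zeta^2$ with nodes $s+\Z$. In particular $\Pi\ge\zeta^2$ and $\Pi\ge\dist(s,\Z)^2$. We insert these facts and \eqref{profile} into \eqref{ph}. Uniformly for $|s|\le3/4$ and $|\xi-\xi_0|\le1/(2n)$ we obtain
\begin{equation}\label{blow}
\frac{p_h}{\lambda\tau^2}=\Pi(s,\zeta)+\Lambda(s)+o(1)\,(1+\Pi(s,\zeta)),
\end{equation}
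where $\Lambda$ is an affine function depending on $n$.

\emph{Step 3: the width of the band.} Fix nonnegative functions $\chi_1\in C_c^\infty(-\frac1{10},\frac1{10})$ and $\chi_2\in C_c^\infty(-\frac12,\frac12)$, with $\int\chi_1=1$ and $\chi_2=1$ near zero. For $s_0\in\{-\frac12,0,\frac12\}$ put $\varphi=\chi_1(s-s_0)\chi_2(n(\xi-\xi_0))$. Then $\|A\varphi\|\lesssim n$, and \eqref{block} gives
\[
(u_h-u,\varphi)=(e,A\varphi)=o(n^{-4}).
\]
On $D$ we have $u-a=(b-a)\one_{\{|\zeta|<1/40\}}$. The number $G=2\pi(b-a)\tau/n$ is comparable to $n^{-4}$, and we conclude
\begin{equation}\label{width}
(u_h-a,\varphi)=\big(\tfrac1{20}+o(1)\big)G .
\end{equation}

Take $s_0=\pm\frac12$. By \eqref{width}, $u_h>a$ on a subset of positive measure of the support of $\varphi$. So $p_h\le0$ at some point of that support. At this point $\Pi\ge0.16$, and \eqref{blow} gives $\Lambda(s)\le-0.15$ for large $n$. This holds for both signs of $s_0$, and $\Lambda$ is affine. Hence $\Lambda\le-0.15$ on $[-0.4,0.4]$.

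Now take $s_0=0$. For $|s|\le\frac1{10}$ and $|\zeta-s|\le\frac1{20}$ we have $\Pi\le0.15^2+0.05<0.08$. By \eqref{blow}, $p_h<0$ and thus $u_h=b$ on this set. Therefore $(u_h-a,\varphi)\ge G/10$, which contradicts \eqref{width}.
\end{proof}

\begin{Theorem}[Sharpness]\label{T:sharp}
Let $\mathbf c=1$ and $k=1$, and let $\Gamma$ and $\Gamma^h$ be as in this section.
\begin{enumerate}
\item[(i)] There are $c>0$ and targets $z^{(h)}$, bounded in every $C^j(\Gamma)$ uniformly in $h$, such that $\|y-y_h\|\ge c\,h^{3/2}$ for all sufficiently fine meshes of the family and all $0\le\alpha\le c\,h^2$.
\item[(ii)] Let $\alpha=0$, and let $\vartheta$ be a positive function with $\vartheta(h)\to0$ as $h\to0$. There is a single target $z\in C^\infty(\Gamma)$ with
\[
\limsup_{h\to0}\frac{\|y-y_h\|}{\vartheta(h)\,h^{3/2}}=\infty .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\chi\in C_c^\infty(-1,1)$ be nonnegative and equal to one near $\xi_0$. Put $p=\chi\,P_{\lambda,\varepsilon}(\cdot-\xi_0)$. For $\varepsilon$ small in terms of $\lambda$ and $\chi$, \eqref{profile} shows that $\{p<0\}=\{|\xi-\xi_0|<\varepsilon\}$. Away from zero, $Q_\varepsilon$ is smooth and all its derivatives are $O(\varepsilon)$. Hence
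\[
f:=(b-a)\one_{\{p<0\}}-A^2p
\]
is smooth and supported in the support of $\chi$, and
\begin{equation}\label{bump}
\|f\|_{C^j}+\|p\|_{C^3}\le C(j,\chi)\,(\lambda+\varepsilon)\qquad\text{for every }j .
\end{equation}
The definition of $f$ then also bounds $p''''$. The target \eqref{data} satisfies $Az=a+f$.

(i) Take $\lambda=1$ and $\varepsilon=\tau/40$. The targets are bounded in every $C^j$ by \eqref{bump}, and Lemma \ref{L:lower} proves the claim for $\alpha=0$.

For $\alpha>0$ we mark the solutions by a superscript. Adding the optimality conditions gives $\|y^\alpha-y^0\|^2\le\alpha(u^\alpha,u^0-u^\alpha)$. Both controls are at least $a$, and each has the same integral as its state. As $\int(y^0-a)\lesssim h$, we get
\[
\|y^\alpha-y^0\|^2\lesssim\alpha\int_\Gamma(y^0+y^\alpha-2a)\lesssim\alpha\,(h+\|y^\alpha-y^0\|).
\]
Thus $\|y^\alpha-y^0\|\lesssim(\alpha h)^{1/2}+\alpha$. The same argument on $\Gamma^h$ gives the same bound for $\|y_h^\alpha-y_h^0\|$, because $\|y_h^0-y^0\|\lesssim h$ by Theorem \ref{T:main}. For $\alpha\le ch^2$ with $c$ small, these differences are absorbed by the lower bound at $\alpha=0$.

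(ii) Choose cutoffs $\chi^{(j)}$, $j=1,2,\dots$, with disjoint supports, and $\lambda_j>0$ with $C(j,\chi^{(j)})\lambda_j\le2^{-j}$. Let $p_j,f_j$ be the corresponding functions for parameters $\varepsilon_j\le\lambda_j$ that are small in the above sense. By \eqref{bump}, $\sum_jf_j$ converges in $C^\infty$. The sum $p=\sum_jp_j$ converges in $C^3$. Since the supports are disjoint, $\|p\|_{W^{4,\infty}}\le K$ with $K$ independent of the $\varepsilon_j$. The target \eqref{data} satisfies $Az=a+\sum_jf_j$ and is therefore smooth.

Let $c_j$ be the constant of Lemma \ref{L:lower} for $K$, $\lambda_j$ and the interval on which $\chi^{(j)}=1$. It does not depend on the $\varepsilon_i$. Choose $n_j\to\infty$ so large that this lemma applies, that $\varepsilon_j=L/(40n_j^3)$ is small as required, and that the mesh size $h_j$ satisfies $\vartheta(h_j)\le c_j/j$. Then $\|y-y_{h_j}\|\ge j\,\vartheta(h_j)h_j^{3/2}$ for all $j$.
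\end{proof}

Taking $\alpha=ch^2$ in (i) shows that no uniform bound $Ch^2\alpha^{-\theta}$ with $\theta<1/4$ holds for the state. We have not shown that \eqref{P1} is attained throughout the range $h^2\ll\alpha\ll1$, and we do not know whether the logarithmic factors in Theorem \ref{T:main} are needed.

\end{document}
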